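\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Non-separable quadratic constraints with indicator variables: Approximating the convex hull under scaled diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mixed-integer set defined by a constraint $x'Qx\le 1$ and one indicator for each of the $n$ continuous variables. The matrix $Q$ is positive definite and scaled diagonally dominant, which covers Stieltjes and tree-structured matrices. For unconstrained indicators, we prove that an explicit semidefinite relaxation of polynomial size describes the convex hull up to a factor $O(\sqrt{\log n})$ in the continuous variables, whatever the condition number and sparsity pattern of $Q$. A similar guarantee holds under one cardinality or knapsack constraint, if its budget may be exceeded by a fixed fraction. In contrast, diagonal extraction, big-M inequalities and the exact hull of the epigraph can jointly lose a factor $\Omega(n^{1/4})$. Under the Small-Set Expansion Hypothesis, achieving a constant factor is NP-hard. For sums of squares that involve three variables each instead of two, no polylogarithmic factor can be achieved in polynomial time unless NP has quasi-polynomial algorithms.
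\end{abstract}

\section{Introduction}

Given a matrix $Q\succ 0$, weights $g\in\R^n_+$ and a budget $\beta\ge 1$, this paper concerns the set
\[
X_\beta=\{(x,z)\in\R^n\times\{0,1\}^n:\ x'Qx\le 1,\ x\circ(\ones-z)=0,\ g'z\le\beta\},
\]
where $\circ$ is the entrywise product. We write $X=X_1$. The choice $g=0$ leaves the indicators unconstrained, and $g=\ones/k$ gives a cardinality constraint. A convex set $R\supseteq X$ has \emph{gap} at most $\rho$ if
\[
(x,z)\in R\quad\Longrightarrow\quad (x/\rho,z)\in\conv(X).
\]
Such a set lies between the convex hulls for the constraints $x'Qx\le1$ and $x'Qx\le\rho^2$, so the guarantee does not refer to any objective function. We look for relaxations of polynomial size and small gap.

The matrix $Q$ is \emph{scaled diagonally dominant} (SDD) if $DQD$ is diagonally dominant for some positive diagonal matrix $D$. Equivalently, $Q$ has \emph{factor width} at most two: $x'Qx$ is a sum of squares of linear forms, each in at most two variables \cite{boman}. Examples are Stieltjes matrices (positive definite with nonpositive off-diagonal entries) and positive definite matrices whose graph is a forest.

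For a vector $c$ we write $c(S)=\sum_{i\in S}c_i$ and $c[y]=c(\supp y)$. The principal submatrix of $Q$ indexed by $S$ is $Q_S$. The notation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

\subsection{Applications}

\paragraph{Risk and smoothness constraints} An upper bound on the variance of a portfolio with fixed charges has the form of $X$. So does an upper bound on the energy $\sum_i\delta_ix_i^2+\sum_{i<j}\omega_{ij}(x_i-x_j)^2$ of a sparse signal on a graph, with $\delta>0$ and $\omega\ge0$. In the second case $Q$ is always SDD.

\paragraph{Subset selection} For every nonempty set $S$,
\begin{equation}\label{eq:support}
\max\{a'x:\ x'Qx\le1,\ \supp x\subseteq S\}=\sqrt{a_S'Q_S^{-1}a_S}.
\end{equation}
If $Q$ is the covariance matrix of $n$ predictors and $a$ lists their covariances with a response, the square of \eqref{eq:support} is the variance explained by $S$. Best subset selection is therefore linear optimization over $X$. The guarantees for greedy selection in \cite{das} deteriorate with the smallest sparse eigenvalue of $Q$.

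\paragraph{Robust optimization} G\'omez and Xie \cite{gx} propose an uncertainty set in which at most $k$ coefficients deviate, and the deviations lie in an axis-parallel ellipsoid. For correlated deviations one needs $X$ with a non-diagonal precision matrix $Q$. The precision matrices of walk-summable Gaussian graphical models \cite{walk} are SDD. We return to this model in \S\ref{sec:robust}.

\subsection{Existing relaxations and outline}

For diagonal $Q$, it is shown in \cite{gx} that linear optimization over $X$ is NP-hard, and that the perspective relaxation \cite{fg,gl} is within a factor $5/4$ in objective value under a sign condition on the costs. For general $Q$, the same paper suggests extracting a diagonal matrix and convexifying the resulting separable constraint. It gives no guarantee for this step.

Most work on non-separable quadratics addresses the epigraph
\[
X_{\rm epi}=\{(x,z,t)\in\R^n\times\{0,1\}^n\times\R:\ x'Qx\le t,\ x\circ(\ones-z)=0\}.
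\]
There are strong formulations for Stieltjes matrices \cite{ag,liu} and for decompositions into $2\times2$ blocks \cite{fgh,han}, a structural description of the hull for general $Q$ \cite{wei}, and recent hull descriptions for low-rank, tree and inverse-tree matrices \cite{choi}. Approximation algorithms for quadratic constraints with structured sparsity appear in \cite{bienstock}. The closest work in graph algorithms is the logarithmic bicriteria approximation of Raghavendra, Steurer and Tetali \cite{rstetali} for the smallest Rayleigh quotient of a sparse vector; see also \cite{bansal} for cuts. Those relaxations are built around one given measure of the size of the support, whereas a relaxation of $\conv(X)$ has to work for all cost vectors at once. To our knowledge, no polynomial-size relaxation with gap $n^{o(1)}$ was known, even for Stieltjes matrices.

Our main result, Theorem~\ref{thm:main}, gives a relaxation with gap $O(\sqrt{\log n})$ for every SDD matrix $Q\succ0$ when $g=0$, and a bicriteria version for $g\ne0$. The relaxation is the fourth level of the moment hierarchy \cite{lasserre}, applied after splitting $x$ into its positive and negative parts.

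In \S\ref{sec:hard} we prove two conditional lower bounds, which indicate that the gap must grow with $n$ and that factor width two cannot be replaced by three. In \S\ref{sec:hull} we reduce membership in the hull to a rounding problem on a graph. In \S\ref{sec:relax} we show that the known relaxations have polynomial gap, define the new relaxation, and derive the theorem from a rounding result. That result is proved in \S\ref{sec:round}. In \S\ref{sec:robust} we apply the theorem to robust optimization.

\section{Hardness of approximation}\label{sec:hard}

In this section $g=0$. The problem $\textsc{Gap}(\rho)$ takes rational data $Q\succ0$, $a\in\R^n$ and $c\in\R^n_+$, and asks to distinguish between two cases:
\begin{itemize}
\item[] \emph{valid:} $a'x\le 1+c'z$ for all $(x,z)\in X$;
\item[] \emph{violated:} $a'x\ge\rho(1+c'z)$ for some $(x,z)\in X$.
\end{itemize}
Optimizing over a relaxation with gap $\rho/2$ solves this problem. Indeed, the maximum of $a'x-\frac\rho2(1+c'z)$ over the relaxation is at most $0$ in the first case and at least $\rho/2$ in the second.

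The Small-Set Expansion Hypothesis \cite{rs,rstul} states that for every $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a regular graph on $n$ vertices with normalized adjacency matrix $A$, and $k=\delta n$, decide whether some set $S$ of $k$ vertices has $\ones'A_S\ones\ge(1-\eta)k$, or all such sets have $\ones'A_S\ones\le\eta k$.

\begin{proposition}\label{prop:sse}
Under the Small-Set Expansion Hypothesis, $\textsc{Gap}(\rho)$ is NP-hard for every constant $\rho>1$, even for diagonally dominant Stieltjes matrices.
\end{proposition}
\begin{proof}
Take a rational $\eta\le1/(16\rho^2)$ and assume $k\ge2$. Put $Q=2k\big((1+\eta)I-A\big)$, $a=\ones$ and $c=\ones/k$.

If $|S|=k$ and $\ones'A_S\ones\ge(1-\eta)k$, then $\ones'Q_S\ones\le4\eta k^2$. A multiple of the indicator vector of $S$ gives a point of $X$ with $a'x\ge1/(2\sqrt\eta)\ge2\rho$ and $1+c'z=2$.

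Now suppose that $\ones'A_S\ones\le\eta k$ whenever $|S|=k$. The same bound holds for smaller sets. For larger sets, averaging over the subsets of size $k$ gives $\ones'A_S\ones\le2\eta|S|^2/k$. Since $A_S\ge0$ and $A_S\ones\le\ones$, the sequence $\ones'A_S^j\ones$ is nonincreasing. Hence
\[
2k\,\ones'Q_S^{-1}\ones=\sum_{j\ge0}\frac{\ones'A_S^j\ones}{(1+\eta)^{j+1}}
\le|S|+\frac{\ones'A_S\ones}{\eta}\le|S|+k+\frac{2|S|^2}{k}\le\frac{2(k+|S|)^2}{k}.
\]
By \eqref{eq:support}, the inequality $a'x\le1+c'z$ is valid.
\end{proof}

\begin{remark}
For these instances, minimizing $t-a'x+c'z$ over $X_{\rm epi}$ takes polynomial time \cite{ag}. The hardness arises when the quadratic is moved into a constraint.
\end{remark}

\begin{proposition}\label{prop:three}
Fix $\eps\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, there is no polynomial-time algorithm for $\textsc{Gap}(2^{\log^{1-\eps}n})$ on matrices of factor width at most three.
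\end{proposition}
\begin{proof}
Let $\kappa$ be the least support size of a solution of a consistent integer system $Ay=h$, $h\ne0$, in $p$ real variables. Under the stated assumption, $\kappa$ cannot be approximated in polynomial time within $2^{\log^{1-\eps/2}p}$ \cite{amaldi,abss}. We may assume that there are at most $p$ equations. By adding variables for partial sums, rewrite $Ay=hx_1$ as a system $Fx=0$ in $n=O(p^2)$ variables, with at most three nonzeros in each row. Let $\rho=2^{\log^{1-\eps}n}$ and let $k\le3\rho p$ be a positive integer.

By Cramer's rule there is an integer $M\ge k$ of polynomial bit size with the following property. For each set $S$, either some $x$ supported on $S$ satisfies $Fx=0$, $x_1=1$ and $\|x\|_2\le M$, or all $x$ supported on $S$ satisfy $\|Fx\|_2\ge|x_1|/M$. Define
\[
x'Qx=x_1^2+M^{-2}\|x\|_2^2+M^4\|Fx\|_2^2.
\]
The largest feasible value of $x_1$ with support in $S$ lies in $[1/\sqrt2,1]$ in the first case, and is at most $1/M$ in the second. Let $a'x=kx_1$, and let $c$ be $1$ on the $y$-variables and $0$ elsewhere. The instance is valid if $k\le\kappa$, and violated if $k\ge3\rho\kappa$. Trying all $k$ therefore approximates $\kappa$ within $3\rho$, which is less than $2^{\log^{1-\eps/2}p}$ for large $p$.
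\end{proof}

\section{Structure of the convex hull}\label{sec:hull}

A point belongs to the hull if it is the mean of a random vector that always satisfies the quadratic constraint. The next proposition lets us work with a bound in expectation instead, and lets the random vector depend on a cost vector.

\begin{proposition}[Membership]\label{prop:member}
Let $(\bar x,\bar z)\in\R^n\times[0,1]^n$. Suppose that for every $c>0$ with $c'\bar z\le1$ there is a random vector $y$ such that
\[
\E y=\bar x,\qquad g[y]\le\beta\ \text{ almost surely},\qquad \E\Big[\sqrt{y'Qy}\,\big(1+c[y]\big)\Big]\le1 .
\]
Then $(\bar x,\tilde z)\in\conv(X_\beta)$ for some $\tilde z\le\bar z$. If $g=0$, then $(\bar x,\bar z)\in\conv(X)$.
\end{proposition}
\begin{proof}
The set $\conv(X_\beta)+(\{0\}\times\R^n_+)$ is closed, convex and contains the origin. If it misses $(\bar x,\bar z)$, then this point violates a valid inequality $a'x\le b+c'z$ with $b\ge0$ and $c\ge0$. After a small increase and a rescaling, $b>0$, $c>0$ and $b+c'\bar z=1$. Every $y\ne0$ with $g[y]\le\beta$ gives a point of $X_\beta$ after division by $\sqrt{y'Qy}$, so $a'y\le\sqrt{y'Qy}\,(1+c[y])$. Taking expectations yields $a'\bar x\le1$, a contradiction. If $g=0$, then $\conv(X)$ is closed under raising any $z_i$ to $1$, and hence to any intermediate value.
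\end{proof}

Next we pass to a graph Laplacian and nonnegative variables, using the double cover of Gremban \cite{gremban}. From now on $Q$ is SDD and $N=2n$.

\begin{proposition}[Laplacian form]\label{prop:cover}
There are a linear map $T:\R^N\to\R^n$ with $(Tu)_i=\sigma_i(u_i-u_{i+n})$ and $\sigma_i>0$, and a positive definite form
\[
q(u)=\sum_{0\le i<j\le N}\omega_{ij}(u_i-u_j)^2\qquad(\omega\ge0,\ u_0=0),
\]
with the following properties.
\begin{itemize}
\item[(a)] Every $x$ equals $Tu$ for some $u\ge0$ with $q(u)\le x'Qx$ and $u_iu_{i+n}=0$ for all $i\le n$.
\item[(b)] $(Tu)'Q(Tu)\le4q(u)$ for all $u\in\R^N$.
\end{itemize}
\end{proposition}
\begin{proof}
The factors $\sigma_i$ absorb the scaling, so assume that $Q$ is diagonally dominant and $\sigma=\ones$. Choose $\mu>0$ with $\mu I\preceq Q$. The matrix $P=(Q+\mu I)/2$ is strictly diagonally dominant and $Q/2\preceq P\preceq Q$. Put $\delta_i=P_{ii}-\sum_{j\ne i}|P_{ij}|>0$ and
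\begin{align*}
q(u)=\sum_i\delta_i(u_i^2+u_{i+n}^2)&+\sum_{i<j:\,P_{ij}<0}|P_{ij}|\big[(u_i-u_j)^2+(u_{i+n}-u_{j+n})^2\big]\\
&+\sum_{i<j:\,P_{ij}>0}P_{ij}\big[(u_i-u_{j+n})^2+(u_{i+n}-u_j)^2\big].
\end{align*}
Replacing each pair of squares $A^2+B^2$ by $(A-B)^2$ gives $(Tu)'P(Tu)$, which proves (b). If $u$ lists the positive and negative parts of $x$, then $AB\le0$ in every pair, which proves (a).
\end{proof}

\section{Convex relaxations}\label{sec:relax}

\subsection{Limits of the known relaxations}

One point can satisfy three standard relaxations at once, each in its strongest form, and still be far from the hull.

\begin{example}\label{ex:gap}
Let $g=0$, $p=n^{-1/2}$ and $Q=I-\frac{1-p}{n}\ones\ones'$, a diagonally dominant Stieltjes matrix. Note that $\ones'Q\ones=1/p$. Consider $(\bar x,\bar z)=(p\ones/4,\,p\ones)$.

\emph{Epigraph.} Mixing $(\ones/4,\ones,1/p)\in X_{\rm epi}$ with the origin shows that $(\bar x,\bar z,1)\in\conv(X_{\rm epi})$.

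\emph{Big-M.} We have $(\bar x,\bar z)=p\sum_i(e_i/4,e_i)$, where $e_i$ is the $i$th unit vector, and each $(e_i/4,e_i)$ is in $X$. So the point satisfies every homogeneous linear inequality that is valid for $X$.

\emph{Diagonal extraction.} Let $0\preceq D\preceq Q$ be diagonal. The relaxation of \cite[\S1.1]{gx} asks for $t_0\ge\sqrt{\bar x'(Q-D)\bar x}$ and $t\ge D^{1/2}|\bar x|$ such that $(t_0,t)$, with indicators $(1,\bar z)$, lies in the hull of the unit ball with indicators. Since $D_{ii}\le1$ and $\sum_iD_{ii}\le1/p$, the indices can be partitioned into at most $3/p$ groups $G$ with $\sum_{i\in G}D_{ii}\le1$. Give weight $p/4$ to each vector $(0,D^{1/2}\ones_G)$, and the remaining weight, at least $1/4$, to $(1,0)$. The resulting $(t_0,t)$ meets the requirements, because $\bar x'Q\bar x=p/16$.

\emph{Distance to the hull.} For $|S|=k$ we have $\ones'Q_S^{-1}\ones=k/(1-(1-p)k/n)$. This is at most $2k$ if $k\le n/2$, and at most $n^{3/2}$ in all cases. By \eqref{eq:support}, the inequality $\ones'x\le n^{1/4}+2n^{-1/4}\ones'z$ is valid. At $(\bar x,\bar z)$ its two sides equal $\sqrt n/4$ and $3n^{1/4}$. Hence the intersection of all the relaxations above has gap at least $n^{1/4}/12$. \qed
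\end{example}

\subsection{The moment relaxation}

Extend $g$ to $\R^N$ by $g_{i+n}=g_i$. We attach an indicator $v_i$ to each variable $u_i$ of Proposition~\ref{prop:cover}.

\begin{definition}\label{def:R}
A linear functional $L$ on the polynomials in $(u,v)\in\R^N\times\R^N$ of degree at most $8$ is \emph{feasible} if $L[1]=1$ and, for all $i\le N$, $j\le n$ and polynomials $p$,
\begin{subequations}\label{eq:mom}
\begin{align}
&L[p^2]\ge0 &&(\deg p\le4),\label{eq:mom1}\\
&L[(v_i^2-v_i)p]=L[u_i(1-v_i)p]=L[v_jv_{j+n}p]=0&&(\deg p\le6),\label{eq:mom2}\\
&L[u_ip^2]\ge0,\quad L[(1-q(u))p^2]\ge0,\quad L[(1-g'v)p^2]\ge0&&(\deg p\le3).\label{eq:mom3}
\end{align}
\end{subequations}
The set $R_{\rm mom}$ consists of all $(x,z)$ with $x=TL[u]$ and $z_j=L[v_j+v_{j+n}]$, $j\le n$, for some feasible $L$.
\end{definition}

System \eqref{eq:mom} consists of linear equations and $O(n)$ matrix inequalities of order $O(n^4)$. It implies $z\in[0,1]^n$, since $v_j+v_{j+n}$ is idempotent under $L$.

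\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $Q\succ0$ be SDD and let $g\ge0$. Then $\conv(X)\subseteq R_{\rm mom}$, and every $(x,z)\in R_{\rm mom}$ satisfies:
\begin{itemize}
\item[(i)] if $g=0$, then $(x/\rho,z)\in\conv(X)$ for $\rho=K\sqrt{\log 2n}$;
\item[(ii)] for every $\eps\in(0,1]$ there is $\tilde z\le z$ with $(x/\rho,\tilde z)\in\conv(X_{1+\eps})$, where $\rho=K\eps^{-3/2}\sqrt{\log 2n}$.
\end{itemize}
\end{theorem}

The theorem rests on the following decomposition of $L[u]$, which we prove in \S\ref{sec:round}.

\begin{proposition}[Rounding]\label{prop:round}
Let $L$ be feasible, let $\eps\in(0,1]$, and let $c\in\R^N$ satisfy $c>0$ and $c'L[v]\le1$. There is a finite measure $\lambda$ on $\R^N\setminus\{0\}$ with finite second moments such that
\begin{itemize}
\item[(a)] $\int y\,d\lambda=L[u]$;
\item[(b)] $g[y]\le1+\eps/2$ for $\lambda$-almost every $y$;
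\item[(c)] $\int q(y)\,d\lambda\lesssim\eps^{-1}\log N$;
\item[(d)] $\int c[y]\,(1+c[y])\,d\lambda\lesssim1$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(x,z)\in X$, take $u$ from Proposition~\ref{prop:cover}(a). Set $(v_j,v_{j+n})=(z_j,0)$ if $x_j\ge0$, and $(0,z_j)$ otherwise. Evaluation at $(u,v)$ is a feasible functional. As $R_{\rm mom}$ is convex, it contains $\conv(X)$.

Now let $(x,z)\in R_{\rm mom}$ come from $L$, and write $\bar u=L[u]$. We verify the hypothesis of Proposition~\ref{prop:member} for $(x/\rho,z)$ and $\beta=1+\eps$. This proves (ii), and with $\eps=1$ it proves (i).

Let $c>0$ satisfy $c'z\le1$, and extend it by $c_{i+n}=c_i$. Apply Proposition~\ref{prop:round} with the cost vector $\hat c=(c+g)/2$, and let $M\ge1$ be the constant in (d). Take a Poisson process on $[0,1]\times\R^N$ with intensity $dt\otimes\lambda$. Let $U_t$ be the sum of the vectors $y$ that have arrived by time $t$, and let $S_t$ be the sum of their costs $\hat c[y]$. Let $\tau$ be the first time at which $S_t>\eps/4$, or $\tau=1$ if there is none.

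The vectors that arrive before $\tau$ have total $g$-weight at most $\eps/2$, and almost surely at most one vector arrives at time $\tau$. So $g[U_\tau]\le1+\eps$. By Markov's inequality $\Pr(\tau\le t)\le4Mt/\eps$ for $t<1$, whence $\E\tau\ge\eps/(16M)$.

The process $U_t-t\bar u$ is a square-integrable martingale, and $\E q(U_1-\bar u)=\int q\,d\lambda$. Moreover $q(\bar u)\le L[q(u)]\le1$. Optional stopping gives
\[
\E U_\tau=(\E\tau)\bar u,\qquad \E q(U_\tau)\le2q(\bar u)+2\E q(U_\tau-\tau\bar u)\le2+2\int q\,d\lambda\lesssim\eps^{-1}\log N.
\]
Also $c[U_\tau]\le2S_1$ and $\E S_1^2\le M^2+M$. Set $y=TU_\tau/(\rho\,\E\tau)$. Then $\E y=x/\rho$ and $g[y]\le1+\eps$. By Proposition~\ref{prop:cover}(b) and the Cauchy--Schwarz inequality,
\[
\E\Big[\sqrt{y'Qy}\,(1+c[y])\Big]\lesssim\frac{\sqrt{\eps^{-1}\log N}}{\rho\,\eps}=\frac1K .
\]
The left side is at most $1$ when $K$ is large enough.
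\end{proof}

\section{Rounding}\label{sec:round}

Fix $L$, $c$ and $\eps$ as in Proposition~\ref{prop:round}. Let $V=\{1,\dots,N\}$, $V_0=V\cup\{0\}$ and $u_0=v_0=0$. Write
\[
\bar u=L[u],\qquad\bar v=L[v],\qquad w=1+\sum_{j\in V}c_jv_j.
\]
Inside $L$ we freely replace $v_i^2$ by $v_i$ and $u_iv_i$ by $u_i$. If $J$ is a product of at most two factors of the form $v_j$ or $1-v_j$, and $\deg p\le2$, then
\begin{equation}\label{eq:pos}
L[Jp^2]=L[(Jp)^2]\ge0,\qquad L[Ju_i]=L[J^2u_i]\ge0.
\end{equation}
In particular $0\le L[p^2]\le L[wp^2]$. Therefore
\[
d(i,j)=\sqrt{L[w(u_i-u_j)^2]}
\]
is a Euclidean pseudometric on $V_0$. We denote its closed balls by $B(i,r)$. Taking $p=1$ and $p=v_j$ in \eqref{eq:mom3} gives
\begin{equation}\label{eq:energy}
\sum_{i<j}\omega_{ij}d(i,j)^2=L[w\,q(u)]\le L[w]\le2.
\end{equation}
For $s,t\in V_0$, \eqref{eq:pos} gives
\begin{equation}\label{eq:off}
L\big[w\,(u_s(1-v_t))^2\big]=L[w(1-v_t)(u_s-u_t)^2]\le d(s,t)^2.
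\end{equation}
By \eqref{eq:pos}, \eqref{eq:off} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
0\le L[u_s(1-v_t)]\le\sqrt{\bar v_s}\,d(s,t),\qquad \bar u_s-\bar u_t\le L[v_s(u_s-u_t)]\le\sqrt{\bar v_s}\,d(s,t).
\end{equation}

The plan is to smooth $\bar u$ at every distance scale and to cut the differences between consecutive scales into localized pieces. The two lemmas of \S\ref{sec:orth} bound the cost of the pieces with no loss for the number of scales. The partitions of \S\ref{sec:part} control their energy, and are the only source of the logarithm.

\subsection{Two orthogonality estimates}\label{sec:orth}

We use Bessel's inequality in the following form. Let $f$ and finitely many $f_\ell$, $\ell\in\mathbb Z$, be polynomials of degree at most $4$. Then
\begin{equation}\label{eq:bessel}
|L[f_\ell f_m]|\le2\cdot2^{-|\ell-m|/2}\ \text{ for all }\ell,m\quad\Longrightarrow\quad\sum_\ell L[ff_\ell]^2\le12\,L[f^2].
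\end{equation}
This holds because the absolute row sums of the Gram matrix of the $f_\ell$ are at most $12$.

\begin{lemma}\label{lem:levels}
There are vectors $y^0,y^1,\ldots\in\R^{V_0}$, finitely many of them nonzero, such that $\sum_\ell y^\ell=\bar u$, $y^\ell_s=0$ unless $2^{-\ell}<2\bar v_s$, and
\[
\sum_\ell2^\ell(y_s^\ell-y_t^\ell)^2\lesssim d(s,t)^2\qquad(s,t\in V_0).
\]
\end{lemma}
\begin{proof}
Let $F^\ell_s=\max\{L[u_sv_j]:\ j\in V_0,\ \bar v_j\le2^{-\ell}\}$. By \eqref{eq:pos} we have $F^\ell_s\le\bar u_s$, with equality if $\bar v_s\le2^{-\ell}$. In particular $F^0=\bar u$. For large $\ell$ only indices with $\bar v_j=0$ compete, so $F^\ell=0$. Thus $y^\ell=F^\ell-F^{\ell+1}$ has the first two properties.

Fix $s$ and $t$. For each $\ell$ there is an index $j(\ell)$ with $\bar v_{j(\ell)}\le2^{-\ell}$ and $|F_s^\ell-F_t^\ell|\le|L[(u_s-u_t)v_{j(\ell)}]|$. Since $0\le L[v_iv_j]\le\min\{\bar v_i,\bar v_j\}$, we can apply \eqref{eq:bessel} with $f_\ell=2^{\ell/2}v_{j(\ell)}$ and $f=u_s-u_t$. It gives $\sum_\ell2^\ell(F_s^\ell-F_t^\ell)^2\le12\,d(s,t)^2$, which implies the last property.
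\end{proof}

For a nonempty set $B\subseteq V$, let $\theta_B=\sum_{j\in B}c_jv_j/c(B)$ be the fraction of $B$ that is switched on. If $0\in B\subseteq V_0$, we set $c(B)=\infty$ and $\theta_B=v_0=0$. In both cases $\theta_B$ is a convex combination of the $v_j$ with $j\in B$.

\begin{lemma}\label{lem:tests}
For each $s\in V$ there is a nonincreasing function $\alpha_s:(0,\infty]\to\R_+$, with $\alpha_s(\infty)=0$ and $\int_0^\infty\alpha_s(m)\,dm\le24\,\bar v_s$, such that
\[
L[v_s\theta_Bp]^2\le\alpha_s(c(B))\,L[wp^2]
\]
for all nonempty $B\subseteq V_0$ and all polynomials $p$ of degree at most $2$.
\end{lemma}
\begin{proof}
For $\ell\in\mathbb Z$, let $b_\ell$ be the supremum of $c(B)L[v_s\theta_Bp]^2$ over all $B$ with $2^\ell\le c(B)<2^{\ell+1}$ and all $p$ with $L[wp^2]\le1$. Put $b_\ell=0$ if there is no such $B$. For each of the finitely many other $\ell$, pick any admissible pair $(B_\ell,p_\ell)$. Write $\theta_\ell=\theta_{B_\ell}$ and $f_\ell=\sqrt{c(B_\ell)}\,\theta_\ell p_\ell$. For $m\le\ell$, three applications of \eqref{eq:pos} give
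\[
2\,|L[\theta_\ell\theta_mp_\ell p_m]|\le L[\theta_\ell\theta_m(p_\ell^2+p_m^2)]\le L[\theta_\ell(p_\ell^2+p_m^2)]\le\frac{L[w(p_\ell^2+p_m^2)]}{c(B_\ell)}\le\frac{2}{c(B_\ell)}.
\]
Hence $|L[f_\ell f_m]|\le\sqrt{c(B_m)/c(B_\ell)}\le2\cdot2^{-(\ell-m)/2}$. By \eqref{eq:bessel} with $f=v_s$, we get $\sum_\ell b_\ell\le12\bar v_s$. Now take $\alpha_s(m)=\sum_{\ell:\,2^{\ell+1}>m}2^{-\ell}b_\ell$.
\end{proof}

Put $G_B(s)=L[u_s\theta_B]$. By \eqref{eq:pos}, $G_B(s)-G_B(t)\le L[v_s\theta_B(u_s-u_t)]$. Applying Lemma~\ref{lem:tests} with $p=u_s-u_t$, and with $p=u_s(1-v_t)$ together with \eqref{eq:off}, we obtain
\begin{align}
(G_B(s)-G_B(t))^2&\le d(s,t)^2\big(\alpha_s(c(B))+\alpha_t(c(B))\big)&&(s,t\in V),\label{eq:G1}\\
0\le L[u_s\theta_B(1-v_t)]&\le d(s,t)\sqrt{\alpha_s(c(B))}&&(s\in V,\ t\in V_0).\label{eq:G2}
\end{align}
Finally, let $m_s(r)=c(B(s,r))$ and $\alpha_{st}=\alpha_s\big(m_s(d(s,t))\big)$. If the indices $t$ are sorted by their distance from $s$, then $\sum_{t\in V}c_t\alpha_{st}$ is at most a lower Riemann sum of $\alpha_s$. Therefore
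\begin{equation}\label{eq:alpha}
\sum_{s,t\in V}c_sc_t\,\alpha_{st}\le24\sum_{s\in V}c_s\bar v_s\le24.
\end{equation}

\subsection{Smooth partitions of unity}\label{sec:part}

The next lemma is a mean-square analogue of known results on random partitions. The ratio of ball sizes, which telescopes over scales, comes from Fakcharoenphol, Rao and Talwar \cite{frt}. The square-root gain in Euclidean space goes back to Charikar et al.\ \cite{ccggp}, and partitions of unity derived from random partitions are used by Lee and Naor \cite{leenaor}. We prove the form that we need.

\begin{lemma}\label{lem:part}
For every $r>0$ there is a finite measure $\nu$ on functions $\varphi:V_0\to[0,1]$, each marked with a center $o\in V_0$ and vanishing outside $B(o,r)$, such that for all $i\in V_0$
\[
\int\varphi(i)\,d\nu=1,\qquad\nu\{\varphi(i)>0\}=2,
\]
and, whenever $d(i,j)\le r/36$,
\[
\int(\varphi(i)-\varphi(j))^2\,d\nu\lesssim\frac{d(i,j)^2}{r^2}\,\log\frac{|B(i,3r)|}{|B(i,r/36)|}.
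\]
\end{lemma}
\begin{proof}
Rescale so that $r=18$, and choose points $\xi_i\in\R^N$ with $\|\xi_i-\xi_j\|_2=d(i,j)$. For probability vectors, let $H^2(P,\tilde P)=\sum_t\big(\sqrt{P(t)}-\sqrt{\tilde P(t)}\big)^2$. This squared Hellinger distance is jointly convex and does not increase under Markov kernels.

\emph{Step 1: regions of bounded growth.} Let $\gamma(i)=1+\log(|B(i,47)|/|B(i,1)|)$. For $b\in\{1,2,4,\dots\}$ let $W_b=\{i:\gamma(i)\le b\}$, and let $\mathcal N_b$ be a maximal subset of $W_b$ with pairwise distances greater than $2$. For every $i\in V_0$,
\begin{equation}\label{eq:net}
|\mathcal N_b\cap B(i,23)|\le e^b.
\end{equation}
Indeed, let $t$ be a point of this set whose unit ball has the fewest elements. The unit balls around the points of the set are disjoint and lie in $B(t,47)$.

Say that $t\in\mathcal N_b$ \emph{wins} at $\zeta\in\R^N$ if $\zeta$ is strictly closer to $\xi_t$ than to $\xi_s$, for every other $s\in\mathcal N_b\cap B(t,16)$. Two winners at $\zeta$ are more than $16$ apart. Let $p_i^b$ be the normal density with mean $\xi_i$ and covariance $I/b$, and define
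\[
f_i^b(\zeta,t)=\sqrt{p_i^b(\zeta)}\cdot\ones\{t\text{ wins at }\zeta\}\cdot\min\{1,(8-d(i,t))_+\}.
\]
For each $\zeta$, this is nonzero for at most one $t$. Also $\big\|\sqrt{p_i^b}-\sqrt{p_j^b}\big\|^2=2-2e^{-b\,d(i,j)^2/8}\le b\,d(i,j)^2/4$. Hence, in $L^2(\R^N\times V_0)$,
\[
\|f_i^b\|\le1,\qquad\|f_i^b-f_j^b\|\le(\sqrt b/2+\sqrt2)\,d(i,j)\le2\sqrt b\,d(i,j).
\]

We claim that $\|f_i^b\|^2\ge1/2$ if $d(i,W_b)\le1$. In that case some $t_0\in\mathcal N_b$ has $d(i,t_0)\le3$. If $d(i,t)>7$, the halfspace of points at least as close to $\xi_t$ as to $\xi_{t_0}$ is at distance at least $2$ from $\xi_i$. Its probability under $p_i^b$ is thus at most $e^{-2b}$. By \eqref{eq:net}, with probability at least $1-e^{-b}>1/2$, the point $t$ of $\mathcal N_b\cap B(i,23)$ nearest to $\zeta$ is unique and has $d(i,t)\le7$. This point wins, because $B(t,16)\subseteq B(i,23)$. The claim follows.

\emph{Step 2: combining the regions.} Let $a_b(i)=\min\{1,d(i,W_{b/2})\}$, where $W_{1/2}=\emptyset$ and $d(i,\emptyset)=\infty$. Let $F_i$ be the direct sum over $b$ of the functions $a_b(i)f_i^b$. For the least $b$ with $d(i,W_b)\le1$ we have $a_b(i)=1$, so $\|F_i\|^2\ge1/2$. The function $a_b$ is $1$-Lipschitz, and $a_b(i)=0$ for $b\ge2\gamma(i)$. Summing a geometric series gives
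\[
\|F_i-F_j\|^2\lesssim\max\{\gamma(i),\gamma(j)\}\,d(i,j)^2.
\]
Let $P_i(t)$ be the squared norm of the part of $F_i/\|F_i\|$ that is indexed by $t$. This is a probability vector supported on $B(i,8)$, and $H(P_i,P_j)\le\big\|F_i/\|F_i\|-F_j/\|F_j\|\big\|\lesssim\|F_i-F_j\|$. Suppose that $d(i,j)\le1/2$, and put $\Gamma=\log(|B(i,54)|/|B(i,1/2)|)$. Both $\gamma(i)$ and $\gamma(j)$ are at most $1+\Gamma$, so
\[
H^2(P_i,P_j)\lesssim(1+\Gamma)\,d(i,j)^2.
\]

\emph{Step 3: removing the additive constant.} Draw $t$ from $P_i$, and then draw $o$ uniformly from $B(t,10)$. The law $\tilde P_i$ of $o$ is supported on $B(i,18)$. For $i,j$ as above, $P_i$ and $P_j$ are supported on $B(i,9)$, and every $t\in B(i,9)$ satisfies $B(i,1)\subseteq B(t,10)\subseteq B(i,19)$. On $B(i,9)$ the kernel $t\mapsto o$ is therefore a mixture of the uniform law on $B(i,1)$, with weight $e^{-\Gamma}$, and of another Markov kernel. Hence
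\[
H^2(\tilde P_i,\tilde P_j)\le(1-e^{-\Gamma})H^2(P_i,P_j)\lesssim\min\{1,\Gamma\}(1+\Gamma)\,d(i,j)^2\le2\,\Gamma\,d(i,j)^2.
\]

\emph{Step 4: thresholding.} Let $\chi(s)=\min\{1,(s-1)_+\}$. For $o\in V_0$ and $\tau\in(0,1)$, define $\varphi(i)=\chi\big(\sqrt{\tilde P_i(o)}/\tau\big)$, with center $o$. Let $\nu$ be induced by counting measure in $o$ and by $4\tau\,d\tau$ in $\tau$. For $0\le f\le1$,
\[
\int_0^1\chi(f/\tau)\,4\tau\,d\tau=f^2,\qquad\int_0^1\ones\{\chi(f/\tau)>0\}\,4\tau\,d\tau=2f^2.
\]
Summing over $o$ proves the two identities of the lemma. For $0\le h\le f\le1$, the difference $\chi(f/\tau)-\chi(h/\tau)$ vanishes outside $h/2\le\tau\le f$ and is at most $\min\{1,(f-h)/\tau\}$. Treating the cases $h\ge f/2$ and $h<f/2$ separately, we get
\[
\int_0^1\big(\chi(f/\tau)-\chi(h/\tau)\big)^2\,4\tau\,d\tau\le8(f-h)^2.
\]
So $\int(\varphi(i)-\varphi(j))^2d\nu\le8H^2(\tilde P_i,\tilde P_j)$, and Step 3 finishes the proof.
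\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}

\paragraph{Smoothing} Let $r_k=4^k$ for $k\in\mathbb Z$, and let $\eta=\sqrt\eps/8$. Let $\nu_k$ be the measure of Lemma~\ref{lem:part} for the radius $\eta r_k$. We say that its functions have level $k$. To a function $\varphi$ of level $k$ with center $o$ we attach the balls $C_\varphi=B(o,r_k)$ and $B_\varphi=B(o,3r_k)$. If $\varphi(s)>0$, then
\begin{equation}\label{eq:balls}
B(s,r_k/2)\subseteq C_\varphi\subseteq B(s,3r_k/2),\qquad B(s,2r_k)\subseteq B_\varphi\subseteq B(s,4r_k).
\end{equation}
If also $\psi(s)>0$ for some $\psi$ of level $k+1$, it follows that $C_\varphi\subseteq C_\psi$ and $B_\varphi\subseteq B_\psi$.

Call $\varphi$ \emph{light} if $c(C_\varphi)<1$, and \emph{heavy} otherwise. Write $G_\varphi=G_{B_\varphi}$, and define
\[
h_\varphi=\begin{cases}
\bar u&\text{if $\varphi$ is light},\\
\sum_{t\in C_\varphi}c_tG_\varphi(t)/c(C_\varphi)&\text{if $\varphi$ is heavy and $0\notin B_\varphi$},\\
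0&\text{if $\varphi$ is heavy and $0\in B_\varphi$}.
\end{cases}
\]
In the last two cases $h_\varphi$ is a number, which we identify with a constant vector. Put $A_k=\int\varphi\circ h_\varphi\,d\nu_k$.

For large $k$ every $C_\varphi$ contains $0$, so $A_k=0$. For very negative $k$ all distances within each $B_\varphi$ vanish. Then \eqref{eq:cs} shows that $\bar u$ is constant on $B_\varphi$ and equals $G_\varphi$ there, so $A_k=\bar u$. Telescoping over a finite range of levels, and using $\int\varphi\,d\nu_k=\ones$, we get
\begin{equation}\label{eq:tele}
\bar u=\sum_k\iint\Phi\circ(h_\varphi-h_\psi)\,d\nu_k(\varphi)\,d\nu_{k+1}(\psi),\qquad\text{where }\Phi=\varphi\circ\psi.
\end{equation}

Let $D=\supp\Phi$. The integrand vanishes if $D=\emptyset$, if $0\in C_\varphi$, or if $\psi$ is light. We discard these triples $(k,\varphi,\psi)$, and write $\mu$ for the measure in \eqref{eq:tele} on the remaining ones. For these, $D\subseteq C_\varphi\subseteq V$ and $\psi$ is heavy. A triple is of \emph{type I} if $\varphi$ is heavy, and of \emph{type II} if $\varphi$ is light.

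If $s\in D$ for a triple of type II, then \eqref{eq:balls} gives $m_s(r_k/2)<1\le m_s(6r_k)$. For a given $s$ this holds for at most two values of $k$. Hence, for every $s$ and $k$,
\begin{equation}\label{eq:overlap}
\mu\{\text{level }k,\ s\in D\}\le4,\qquad\mu\{\text{type II},\ s\in D\}\le8.
\end{equation}

\paragraph{The measure $\lambda$ and property (a)} We split the integrand of \eqref{eq:tele} into \emph{pieces} $y$, and give each piece a rate $\pi$.
\begin{itemize}
\item For type I, let $\delta=h_\varphi-h_\psi$. There is one \emph{scalar piece} $y=\delta\Phi$, with rate $\pi=\delta^2/r_k^2$.
\item For type II, let $t^*\in D$ minimize $\bar v_t$ over $D$, and let $\delta=\bar u_{t^*}-h_\psi$. There is a scalar piece $y=\delta\Phi$ with rate $\delta^2/r_k^2$. For each vector $y^\ell$ of Lemma~\ref{lem:levels} there is also a \emph{remainder piece} $y=\Phi\circ(y^\ell-y^\ell_{t^*}\ones)$, with rate $2^{-\ell}$.
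\end{itemize}
We omit pieces that are zero. Let $\lambda$ be obtained by placing mass $\pi$ at the point $y/\pi$ for every piece, and integrating with respect to $\mu$. The pieces of a triple add up to its integrand in \eqref{eq:tele}, so (a) holds.

\paragraph{Property (b)} Every piece is supported on the set $D$ of its triple. Fix $s\in D$. Since $0\notin C_\varphi$, we have $d(s,0)>r_k/2$. Thus $d(s,t)\le2\eta r_k\le4\eta\,d(s,0)$ for all $t\in D$. As $d(s,0)^2=L[wu_s^2]$, inequality \eqref{eq:off} gives $L[wu_s^2v_t]\ge(1-\eps/4)L[wu_s^2]$. Using \eqref{eq:mom3} with $p=u_s$ and $p=u_sv_j$, and then \eqref{eq:pos}, we find
\[
L[wu_s^2]\ge L[wu_s^2\,g'v]\ge(1-\eps/4)\,g(D)\,L[wu_s^2].
\]
Since $L[wu_s^2]>0$, this yields $g(D)\le(1-\eps/4)^{-1}\le1+\eps/2$.

\paragraph{Property (c)} We show that for all $i,j\in V_0$,
\begin{equation}\label{eq:pair}
\int(y_i-y_j)^2\,d\lambda\lesssim\eps^{-1}d(i,j)^2\log N.
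\end{equation}
Together with \eqref{eq:energy} this gives (c), and the case $j=0$ shows that the second moments are finite. A piece with rate $\pi$ contributes $(y_i-y_j)^2/\pi$. The scalar pieces therefore contribute at most
\[
\Sigma=\int r_k^2\,(\Phi(i)-\Phi(j))^2\,d\mu\le4\sum_kr_k^2\int(\varphi(i)-\varphi(j))^2\,d\nu_k.
\]
Here we used $(\Phi(i)-\Phi(j))^2\le2\psi(i)(\varphi(i)-\varphi(j))^2+2\varphi(j)(\psi(i)-\psi(j))^2$. For the levels with $\eta r_k<36\,d(i,j)$, bound the last integral by $2$ and sum a geometric series. For the other levels use Lemma~\ref{lem:part}. This gives
\[
\Sigma\lesssim\frac{d(i,j)^2}{\eta^2}\Big(1+\sum_k\log\frac{|B(i,3\eta r_k)|}{|B(i,\eta r_k/36)|}\Big)\le\frac{d(i,j)^2}{\eta^2}\big(1+4\log(N+1)\big),
\]
where the sum telescopes because $3r_k\le r_{k+4}/36$.

The remainder pieces of a type II triple contribute only if $i$ or $j$ is in $D$. By symmetry, suppose that $\Phi(i)\ge\Phi(j)$. Then $i\in D$ and $d(i,t^*)\le r_k$. By Lemma~\ref{lem:levels}, the contribution is
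\[
\sum_\ell2^\ell\Big[(\Phi(i)-\Phi(j))(y_i^\ell-y_{t^*}^\ell)+\Phi(j)(y_i^\ell-y_j^\ell)\Big]^2\lesssim r_k^2(\Phi(i)-\Phi(j))^2+d(i,j)^2.
\]
By \eqref{eq:overlap}, the integral of the right side over these triples is at most $\Sigma+16\,d(i,j)^2$. This proves \eqref{eq:pair}.

\paragraph{Property (d)} A piece with rate $\pi$ contributes $\pi\,c[y](1+c[y])$. For type II we have $c(D)<1$. If $s$ is in the support of the $\ell$th remainder piece, then $y_s^\ell\ne0$ or $y^\ell_{t^*}\ne0$, and in either case $2^{-\ell}<2\bar v_s$. The remainder pieces of a triple thus contribute at most $8\sum_{s\in D}c_s\bar v_s$. By \eqref{eq:overlap}, their total is at most $64$.

The scalar pieces contribute $\int\sum_{s\in D}c_s\,(1+c(D))\,\delta^2/r_k^2\,d\mu$. For $s\in V$, define
\[
e_k(s)=\sum_{t\in V:\ d(s,t)\le4r_k}c_t\,\frac{d(s,t)^2}{r_k^2}\,(\alpha_{st}+\alpha_{ts}),\qquad
\tilde e_k(s)=\int_{m_s(r_k)}^{m_s(r_{k+2})}\alpha_s(m/2)\,dm.
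\]
Summing a geometric series in $k$ and using \eqref{eq:alpha} gives $\sum_k\sum_sc_se_k(s)\lesssim1$. Lemma~\ref{lem:tests} gives $\sum_k\tilde e_k(s)\le96\,\bar v_s$. In view of \eqref{eq:overlap}, it remains to prove that for every triple and every $s\in D$,
\begin{equation}\label{eq:claim}
(1+c(D))\,\delta^2/r_k^2\lesssim e_k(s)+e_{k+1}(s)+\tilde e_k(s)+\bar v_s\cdot\ones\{\text{type II}\}.
\end{equation}

We first bound the error made by averaging. If $\varphi$ is heavy, then
\begin{equation}\label{eq:avg}
(1+c(D))\,(G_\varphi(s)-h_\varphi)^2\le2r_k^2\,e_k(s).
\end{equation}
The left side vanishes if $0\in B_\varphi$. Otherwise $1+c(D)\le2c(C_\varphi)$, and by Jensen's inequality the left side is at most $2\sum_{t\in C_\varphi}c_t(G_\varphi(s)-G_\varphi(t))^2$. For $t\in C_\varphi$ we have $d(s,t)\le3r_k/2$, so $B_\varphi$ contains the balls of radius $d(s,t)$ around both $s$ and $t$. Now \eqref{eq:G1} gives \eqref{eq:avg}. The same argument proves \eqref{eq:avg} with $\psi$ and $k+1$ in place of $\varphi$ and $k$.

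\emph{Type II.} Here $1+c(D)\le2$ and
\[
\delta=(\bar u_{t^*}-\bar u_s)+L[u_s(1-\theta_{B_\psi})]+(G_\psi(s)-h_\psi).
\]
We have $\bar v_{t^*}\le\bar v_s$ and $B_\psi\subseteq B(s,16r_k)$. By \eqref{eq:cs}, each of the first two terms is at most $16r_k\sqrt{\bar v_s}$ in absolute value. The third is covered by \eqref{eq:avg}. This proves \eqref{eq:claim} for type II.

\emph{Type I.} Here
\[
\delta=(h_\varphi-G_\varphi(s))+\Delta+(G_\psi(s)-h_\psi),\qquad\text{where }\Delta=G_\varphi(s)-G_\psi(s).
\]
By \eqref{eq:avg}, only $\Delta$ remains to be bounded. It vanishes if $0\in B_\varphi$, so assume that $m=c(B_\varphi)$ is finite. Write $\hat m=c(B_\psi)\in[m,\infty]$, $\theta=\theta_{B_\varphi}$ and $\hat\theta=\theta_{B_\psi}$. Since $1+c(D)\le2m$, it suffices to bound $m\Delta^2$.

Suppose that $\Delta\le0$. By \eqref{eq:pos},
\[
-\Delta=L[u_s(\hat\theta-\theta)]\le L[u_s\hat\theta(1-\theta)]=\sum_{t\in B_\varphi}\frac{c_t}{m}\,L[u_s\hat\theta(1-v_t)].
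\]
Jensen's inequality, \eqref{eq:G2} and the inclusions $B_\varphi\subseteq B(s,4r_k)\subseteq B_\psi$ give
\[
m\Delta^2\le\sum_{t\in B_\varphi}c_t\,d(s,t)^2\,\alpha_s(\hat m)\le r_k^2\,e_k(s).
\]

Suppose that $\Delta>0$, and put $\kappa=1-m/\hat m$. Then $\hat\theta=(1-\kappa)\theta+\kappa\vartheta$, where $\vartheta$ is a convex combination of the $v_t$ with $t\in B_\psi$. This includes the case $\hat m=\infty$, in which $\vartheta=v_0$. By \eqref{eq:pos} and \eqref{eq:G2},
\[
\Delta=\kappa\,L[u_s(\theta-\vartheta)]\le\kappa\,L[u_s\theta(1-\vartheta)]\le16\,\kappa\,r_k\sqrt{\alpha_s(m)}.
\]
We have $m\kappa^2\le\min\{m,\hat m-m\}$ and $m_s(r_k)\le m\le\hat m\le m_s(r_{k+2})$. As $\alpha_s$ is nonincreasing,
\[
m\Delta^2\le256\,r_k^2\int_m^{\min\{2m,\hat m\}}\alpha_s(a/2)\,da\le256\,r_k^2\,\tilde e_k(s).
\]
This proves \eqref{eq:claim}, and hence (d). Since $c>0$, property (d) also shows that $\lambda$ is finite. \qed

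\section{Approximate robust counterpart}\label{sec:robust}

Consider $\min_{y\in Y}\max_{a\in\mathcal U_k}a'y$ with the uncertainty set
\[
\mathcal U_k=\{\tilde a+x:\ x'Qx\le1,\ |\supp x|\le k\}.
\]
By \eqref{eq:support}, the inner maximum equals $\tilde a'y+\Psi_k(y)$, where $\Psi_k(y)=\max_{|S|\le k}\sqrt{y_S'Q_S^{-1}y_S}$. For diagonal $Q$, a conic quadratic counterpart is derived in \cite{gx}. For SDD matrices we obtain a semidefinite one.

Take $g=\ones/k$. Let $\mathcal M$ be the convex cone generated by the polynomials that appear inside $L$ in \eqref{eq:mom}, with both signs for those in \eqref{eq:mom2}. Membership in $\mathcal M$ is a semidefinite constraint of polynomial size. Define
\[
\hat\Psi_k(y)=\inf\{t:\ \text{the polynomial }t-y'Tu\text{ belongs to }\mathcal M\}.
\]

\begin{proposition}\label{prop:robust}
Let $Q\succ0$ be SDD. For all $y\in\R^n$ and $\eps\in(0,1]$,
\[
\Psi_k(y)\le\hat\Psi_k(y)\le K\eps^{-3/2}\sqrt{\log2n}\;\Psi_{(1+\eps)k}(y).
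\]
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $\hat\Psi_k(y)$ is the supremum of $y'x$ over $R_{\rm mom}$. Feasible functionals are nonnegative on $\mathcal M$, so $\hat\Psi_k(y)$ is at least this supremum.

For the converse, choose $\delta>0$ with $q(u)\ge\delta\|u\|_2^2$. For a monomial $p$ of degree at most $3$, both $p^2-\delta(u_ip)^2$ and $p^2-(v_ip)^2$ lie in $\mathcal M$. By induction there is $C$ such that $C-p^2\in\mathcal M$ for all monomials of degree at most $4$. It follows that $C\pm p\in\mathcal M$ for all monomials of degree at most $8$, so $1$ is an interior point of $\mathcal M$. If $t-y'Tu\notin\mathcal M$, some nonzero $L$ is nonnegative on $\mathcal M$ and has $L[t-y'Tu]\le0$. Then $L[1]>0$, and $L/L[1]$ gives a point of $R_{\rm mom}$ with $y'x\ge t$.
\end{proof}

The condition $t-y'Tu\in\mathcal M$ is jointly semidefinite representable in $(y,t)$. Minimizing $\tilde a'y+t$ under this condition and $y\in Y$ is thus a conservative counterpart of the robust problem. It is no more conservative than enlarging the ellipsoid by a factor $O(\eps^{-3/2}\sqrt{\log n})$ and the cardinality budget by a factor $1+\eps$. Likewise, for subset selection with an SDD covariance matrix, $\hat\Psi_k(a)^2$ lies between the best variance explained by $k$ predictors and $O(\eps^{-3}\log n)$ times the best variance explained by $(1+\eps)k$ predictors.

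\section{Conclusion}

For non-separable quadratics, the exact hull of the epigraph can be a poor substitute for the hull of the constraint. For positive definite SDD matrices and unconstrained indicators, a fixed level of the moment hierarchy nevertheless approximates the latter within $O(\sqrt{\log n})$. Under the complexity assumptions of \S\ref{sec:hard}, a constant factor is out of reach for this class, and a polylogarithmic factor is out of reach at factor width three.

We do not know whether $\sqrt{\log n}$ is the best possible order, or whether the excess budget in Theorem~\ref{thm:main}(ii) can be avoided. The relaxation is also too large for direct use on big instances, and we have not optimized the constant $K$. Finding a smaller formulation with the same guarantee remains open.

\end{document}
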